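# Safe Delays in Queues with Logit Choice: Exact Thresholds for Unknown Arrival Patterns and Service Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Customers who choose a queue from old information can drive a service system into oscillation. The known critical delays for the multinomial logit fluid model assume exponential service and a constant or nearly constant arrival rate, and they describe small perturbations. For $N$ queues and a large total arrival rate $\lambda$, they are of order $N/\lambda$. We determine how far they can be strengthened to a guarantee. Call an announcement *safe* if $N$ identical infinite-server fluid queues synchronize from every initial state, for every arrival rate bounded by $\lambda$ and every service distribution with finite mean. We prove that a constant delay $\Delta$ is safe if and only if $\lambda\Delta\le\log N$ for $N\ge3$, and if and only if $\lambda\Delta\le 2/e$ for $N=2$. The critical moving average window is $(2\log N-o(1))/\lambda$ as $N\to\infty$. We also find the exact threshold for the best rule with delay $\Delta$, linear or not, among those that report correctly once the queues have been constant for a fixed time. It is $(\log N+\log\log N+1+o(1))/\lambda$. The examples that prove sharpness use deterministic service and periodic on-off arrivals. For the constant delay and the moving average, the leading terms remain sharp at a constant arrival rate.

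## 1 Introduction

A manager who posts queue lengths needs to know how old the posted numbers may be. The manager of an amusement park or a hospital network may know the peak arrival rate, but often little else. Crowds come in bursts, doors close at night, and the length of a ride is far from exponential. A useful limit on the delay should not depend on such details.

Pender, Rand and Wesson [11] introduced a fluid model for this problem. Customers choose between two infinite-server queues by a logit rule, after seeing either the queue lengths $\Delta$ time units ago or their moving average over a window $\Delta$. For each announcement, [11] locates the delay at which the balanced equilibrium loses linear stability. For $N$ queues with service rate $\mu<\lambda/N$, the constant delay threshold becomes [10]

$$
\Delta_{cr}=\frac{N\arccos(-N\mu/\lambda)}{\sqrt{\lambda^2-N^2\mu^2}}>\frac{\pi N}{2\lambda}.
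$$

Later work has taken three directions. The first justifies the fluid limit [13, 17] and approximates the oscillations [9]. The second changes the announcement. Velocity information can raise the threshold [10], and the constant delay is the least stable of the distributed delays with a given mean [8]. The third changes the environment. The closest paper to ours is [12], which computes how a small sinusoidal variation in the arrival rate shifts the threshold. More recently, [1] treats a lag between routing and service. The stability results in these papers are local and concern exponential service. Herding under old information is also well known in load balancing [3, 7].

This paper finds the largest delay that works for all arrival patterns, service distributions and initial states at once. To our knowledge, no threshold of this kind was known for these models. The answer is logarithmic in $N$, and truthful forecasting, as defined in Section 5, does not change its leading term. The table shows the critical values of $\lambda\Delta$.

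| $N$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| Linear threshold of [10, 11] as $\mu/\lambda\to0$ | 3.14 | 4.71 | 15.7 | 157 |
| Safe constant delay | 0.736 | 1.10 | 2.30 | 4.61 |
| Best safe truthful rule | 2 | 2.75 | 4.56 | 7.46 |

Several of our tools have precedents. The constant $1/e$, and the estimates on decay rates in Section 3, come from the oscillation theory of delay equations [5]. Our ceiling condition is a nonlinear relative of the exponential ordering of Smith and Thieme [14]. Explicit fronts like the one in Section 3 occur in delayed car-following models [16]. The change between $N=2$ and $N=3$ resembles the change from linear to nonlinear selection of a front speed [6]. The rule in Section 5 is a clipped Smith predictor [15].

### 1.1 Main Contributions of Paper

All results concern the fluid model with identical queues.

- We prove that a weighted average over a bounded window is safe exactly when one scalar delay equation never overshoots zero (Theorem 2.3).
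- We find the exact safe constant delay for every $N$, and show that no such average with the same mean age does better (Theorem 3.1).
- We find the critical moving average window exactly for two queues, and up to an additive $o(1/\lambda)$ as $N\to\infty$ (Theorem 4.1).
- We prove a limit that no truthful rule can exceed, and give a rule that is safe at every smaller delay (Theorem 5.1).
- For large $N$, we construct oscillations with a constant arrival rate and deterministic service at delays of order $(\log N)/\lambda$ (Theorem 6.1).

### 1.2 Organization of Paper

Section 2 presents the model and the overshoot criterion. Sections 3 and 4 apply it to the two announcements of [11]. Section 5 treats arbitrary truthful rules, and Section 6 treats constant arrival rates. Section 7 lists open questions.

## 2 General Fluid Model

There are $N\ge2$ infinite-server queues. Customers arrive at a measurable total rate $a(t)\in[0,\lambda]$. Their service time $S$ has finite mean and survival function $\bar G$, the same at every queue. A customer who sees the announcements $m_1(t),\dots,m_N(t)$ joins queue $i$ with probability $p_i(t)$. As in the $M_t/G/\infty$ queue [4], the fluid queue lengths satisfy

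$$
q_i(t)=\xi_i(t)+\int_0^t a(s)p_i(s)\bar G(t-s)\,ds,\qquad
p_i(t)=\frac{e^{-m_i(t)}}{\sum_j e^{-m_j(t)}}. \tag{1}
$$

The initial state consists of a continuous history of $q$ on $[-H,0]$ and the functions $\xi_i$, which count the initial customers still present. Each $\xi_i$ is continuous and nonincreasing, starts at $q_i(0)$, and tends to zero.

An *averaging rule* announces

$$
m_i(t)=\mathbb E\,q_i(t-T),
$$

where the age $T$ is a random variable in $[0,H]$ with mean $\tau>0$. Equation (1) is then a Volterra equation with a Lipschitz nonlinearity, so it has a unique global solution. The constant delay is $T=\Delta$, and the moving average has $T$ uniform on $[0,\Delta]$. Taking $N=2$, $a\equiv\lambda$, $\bar G(t)=e^{-\mu t}$ and $\xi_i(t)=q_i(0)e^{-\mu t}$ gives the two models of [11].

**Definition.** A rule is *safe at peak rate $\lambda$* if $q_i(t)-q_j(t)\to0$ for all $i,j$, for every $a$, $S$ and initial state as above.

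The analysis rests on the function

$$
\phi(y)=\frac{e^y-1}{e^y+N-1}.
$$

It is increasing and Lipschitz, with $|\phi|<1$, $\phi(0)=0$ and $\phi'(0)=1/N$. If $m_2=\dots=m_N=m_1+y$, then $p_1-p_2=\phi(y)$.

### 2.1 Excess Customers and Ceilings

Every queue receives customers at rate at least $a\min_jp_j$, and this common stream creates no imbalance. We remove it by setting

$$
r_i=a\,\bigl(p_i-\min_jp_j\bigr),\qquad z_i(t)=\xi_i(t)+\int_0^tr_i(s)\bar G(t-s)\,ds.
$$

Then $z_i-z_j=q_i-q_j$, and $0\le z_i\le Q$ for some constant $Q>0$. Moreover, $z_i(t)-\int_0^tr_i$ is continuous and nonincreasing.

Put $d_i=\max_jm_j-m_i\ge0$. Since $p_i-\min_jp_j=(e^{d_i}-1)/\sum_je^{d_j}$, we have

$$
0\le r_i\le\lambda\,\phi\bigl(\max_jm_j-m_i\bigr). \tag{2}
$$

A *profile* is a $C^1$ bijection $Y:\mathbb R\to(0,\infty)$ such that $Y'<0$ and $Y'(t)\to0$ as $t\to\infty$. Its speed at height $y$ is $g(y)=-Y'(Y^{-1}(y))$. Given a profile and a solution of (1), we call $c>0$ a *ceiling* if, for all $i$ and all large $t$,

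$$
z_i(t)<c\qquad\text{and}\qquad r_i(t)\le g\bigl(c-z_i(t)\bigr).
$$

The first lemma says that no queue can stay close to a ceiling.

**Lemma 2.1.** *Fix a profile, a solution of (1) and $c_0>0$. There is $\delta>0$ with the following property. For every ceiling $c\ge c_0$, the functions $y_i=c-z_i$ satisfy, for all large $t$,*

$$
y_i(t)\ge\delta,\qquad y_i(t-s)\le Y\bigl(Y^{-1}(y_i(t))-s\bigr)\quad(0\le s\le H). \tag{3}
$$

*Proof.* For large $t$, put $\theta_i=Y^{-1}(y_i)$. The chain rule for continuous functions of locally bounded variation gives

$$
d\theta_i=\frac{dz_i}{g(y_i)}\le\frac{r_i\,dt}{g(y_i)}\le dt.
$$

Thus $\theta_i(t-s)\ge\theta_i(t)-s$ whenever $s\ge0$ and $t-s$ is large. This proves the second inequality.

Choose $R$ with $\lambda\int_R^\infty\bar G<c_0/4$. For large $t$ we also have $\xi_i(t)<c_0/4$, so

$$
z_i(t)\le c_0/2+\mathbb E[S]\sup_{[t-R,t]}r_i.
$$

Next choose $\Theta$ with

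$$
Y(\Theta)+\mathbb E[S]\sup_{u\ge\Theta-R}|Y'(u)|<c_0/2.
$$

Suppose that $\theta_i(t)\ge\Theta$ at a large time $t$. On $[t-R,t]$ we then have $\theta_i\ge\Theta-R$ and $r_i\le|Y'(\theta_i)|$. Hence $c=y_i(t)+z_i(t)<c_0$, a contradiction. We may therefore take $\delta=Y(\Theta)$, which does not depend on $c$. ∎

### 2.2 Turning an Overshoot into an Oscillation

Say that the queues *rest at $y$* if they have been constant for $H$ time units, with $q_2=\dots=q_N=q_1+y$. A *session from $y$ to $y'$* is a finite stretch of arrivals, at rate $0$ or $\lambda$, with the following property. Whenever it starts with the queues resting at $y$, and nobody departs while it lasts, it produces the same inflows $ap_i$ and ends with $q_2=\dots=q_N=q_1+y'$.

**Lemma 2.2.** *Let $M,\varepsilon>0$. Suppose that a rule has a session from $M$ to $-\varepsilon$ and a session from $-M-\varepsilon$ to $-\varepsilon$. Then, for a deterministic service time and a periodic arrival rate with values in $\{0,\lambda\}$, the model has a periodic solution on which $q_2-q_1$ takes the values $M$ and $-M-\varepsilon$.*

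*Proof.* Append idle time so that both sessions have length $B$. Put $D=2B+H$ and $S=D+B$. For $k\in\mathbb Z$, run a session on $[kD,kD+B]$, of the first kind for even $k$ and of the second kind for odd $k$. Admit nobody at other times. Give each session its prescribed inflows, and call its customers cohort $k$.

Cohort $k$ leaves during $[(k+1)D+B,(k+1)D+2B]$. Therefore nobody leaves during $[kD-H,kD+B]$, and on $[kD-H,kD]$ the system contains exactly cohort $k-1$.

Each cohort contributes equally to queues $2,\dots,N$. An even cohort contributes $-M-\varepsilon$ to $q_2-q_1$, and an odd cohort contributes $M$. So every session starts with the queues resting at the required value, and its prescribed inflows are the ones that the rule produces. Restricting to $t\ge0$ gives a solution of (1). ∎

### 2.3 The Overshoot Criterion

Consider an averaging rule with arrivals at rate $\lambda$ and no departures. If the queues start at rest, then queues $2,\dots,N$ remain equal, and $y=q_2-q_1$ solves

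$$
y'(t)=-\lambda\,\phi\bigl(\mathbb E\,y(t-T)\bigr). \tag{4}
$$

This scalar equation does not involve the service distribution, yet it decides safety.

**Theorem 2.3.** *For an averaging rule, the following are equivalent.*

1. *The rule is safe at peak rate $\lambda$.*
2. *For every $M>0$, the solution of (4) with constant history $M$ stays positive.*
3. *Some profile solves (4) on $\mathbb R$.*
4. *Some profile $Y$ satisfies*

$$
-Y'(t)\ge\lambda\,\phi\bigl(\mathbb E\,Y(t-T)\bigr)\qquad(t\in\mathbb R). \tag{5}
$$

*If these conditions fail, there is an unsynchronized periodic solution with deterministic service and periodic on-off arrivals.*

*Proof.* Condition 3 implies condition 4, so three implications remain.

**Repeating an overshoot (1 implies 2).** Suppose that the solution with history $M$ has a first zero. Since $\mathbb P(T>0)>0$, its derivative there is negative. It therefore reaches some value $-\varepsilon<0$, which gives a session from $M$ to $-\varepsilon$.

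The solution with history $-M-\varepsilon$ satisfies $y'\ge\lambda|\phi(-\varepsilon)|$ until it reaches $-\varepsilon$. This gives the second session. Lemma 2.2 now shows that the rule is unsafe, and it also proves the last assertion of the theorem.

**Constructing a profile (2 implies 3).** A positive solution with history $M>1$ decreases, so it satisfies $y'\le-\lambda\phi(y)$ and tends to zero. It equals $1$ at a time $t_M\ge(M-1)/\lambda$.

Translate $t_M$ to the origin and let $M\to\infty$. The translates are $\lambda$-Lipschitz, so a subsequence converges locally uniformly. The limit is a nonincreasing solution $Y\ge0$ of (4) on $\mathbb R$ with $Y(0)=1$. At a first zero its derivative would be negative, so $Y>0$. Now $Y'\le-\lambda\phi(Y)<0$ shows that $Y$ maps $\mathbb R$ onto $(0,\infty)$. Finally, (4) shows that $Y'(t)\to0$ as $t\to\infty$.

**Lowering the ceiling (4 implies 1).** Fix a solution of (1), and put $V(y)=\mathbb E\,Y(Y^{-1}(y)-T)$. This function is continuous and $V(y)\ge y$. By (5),

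$$
g(y)\ge\lambda\phi(V(y))\ge\lambda\phi(y).
$$

For $t\ge H$, the announcements differ by at most $Q$. Hence (2) gives $r_i\le\lambda\phi(Q)\le g(2Q-z_i)$, so $2Q$ is a ceiling.

Let $c_*$ be the infimum of the ceilings, and suppose that $c_*>0$. Take $\delta$ from Lemma 2.1 with $c_0=c_*$. For any ceiling $c\le c_*+1$ and all large $t$, both parts of (3) give

$$
m_j(t)-m_i(t)=\mathbb E\bigl[y_i(t-T)-y_j(t-T)\bigr]\le V(y_i(t))-\delta.
$$

By (2), it follows that $r_i\le\lambda\phi(V(y_i)-\delta)$.

The continuous function $g(y)-\lambda\phi(V(y)-\delta)$ is positive on the compact interval $[\delta,c_*+1]$, which contains $y_i(t)$. So there is $\eta\in(0,\delta/2)$, independent of $c$, such that

$$
\lambda\phi(V(y)-\delta)\le g(y-\eta)\qquad(\delta\le y\le c_*+1).
$$

Thus $c-\eta$ is a ceiling. For $c$ close to $c_*$, this contradicts the definition of $c_*$.

We conclude that $c_*=0$. Every $z_i$ therefore tends to zero, and so does every difference $q_i-q_j$. ∎

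Rescaling time in (4) shows that safety depends on $\lambda$ and $T$ only through the law of $\lambda T$. By definition, safety also passes to smaller peak rates. For each shape of averaging rule there is therefore a single critical value of $\lambda\tau$.

## 3 Constant Delay Fluid Model

We now compute this critical value for the first announcement of [11]. Put

$$
\Lambda_2=2/e,\qquad \Lambda_N=\log N\quad(N\ge3).
$$

**Theorem 3.1.** *The constant delay rule $m_i(t)=q_i(t-\Delta)$ is safe at peak rate $\lambda$ if and only if*

$$
\boxed{\lambda\Delta\le\Lambda_N.}
$$

*Moreover, every safe averaging rule satisfies $\lambda\tau\le\Lambda_N$.*

*Proof.* We first verify (5) for the constant delay, and then prove the necessary condition for all averaging rules.

**Finding an explicit profile.** Suppose that $\lambda\Delta\le\log N$. Take $Y=\log(1+w)$ with $w(t)=e^{-\lambda t}$. Then

$$
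\lambda\phi(Y(t-\Delta))=\frac{\lambda w}{w+Ne^{-\lambda\Delta}}\le\frac{\lambda w}{w+1}=-Y'(t).
$$

For $N=2$ we have $\phi(y)=\tanh(y/2)\le y/2$ for $y\ge0$. Hence $Y(t)=e^{-t/\Delta}$ satisfies (5) whenever $\lambda\Delta\le2/e$.

**Propagating the decay rate.** Now consider any safe averaging rule, and let $Y$ be a profile that solves (4). Put

$$
w=e^Y-1,\qquad W(t)=e^{\mathbb EY(t-T)}-1,\qquad
\gamma=-\frac{w'}{w}=\lambda\,\frac{1+w}{w}\cdot\frac{W}{W+N}.
$$

The function $\gamma$ is positive and continuous, and $\gamma(t)\to\lambda$ as $t\to-\infty$.

Suppose that $\gamma\ge\kappa$ on $[t-H,t]$. Then $w(t-T)\ge w(t)e^{\kappa T}$. The map $s\mapsto\log(1+w(t)e^{\kappa s})$ is convex, so Jensen's inequality gives $W(t)\ge w(t)e^{\kappa\tau}$. Consequently,

$$
\gamma\ge\kappa\text{ on }[t-H,t]\quad\Longrightarrow\quad
\gamma(t)\ge\lambda\,\frac{1+w(t)}{w(t)+Ne^{-\kappa\tau}}. \tag{6}
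$$

**Examining the tail.** We claim that $\ell=\liminf_{t\to\infty}\gamma(t)$ is finite. Choose $h>0$ with $\alpha=\mathbb P(T\ge2h)>0$. Since $\phi(y)\ge y/(2N)$ for small $y>0$, for large $t$ we have

$$
Y(t)\ge\int_t^{t+h}-Y'(s)\,ds\ge\frac{\lambda\alpha h}{2N}\,Y(t-h).
$$

Also $w/Y\to1$. Hence $\int_{t-h}^t\gamma=\log(w(t-h)/w(t))$ stays bounded, which proves the claim.

Let $t\to\infty$ and then $\kappa\uparrow\ell$ in (6). We obtain $\ell\ge(\lambda/N)e^{\ell\tau}$, that is,

$$
\lambda\tau\le N\,\ell\tau\,e^{-\ell\tau}\le N/e. \tag{7}
$$

This settles the case $N=2$.

**Connecting the two ends.** Let $N\ge3$ and suppose that $\lambda\tau>\log N$. Put $\kappa=(\log N)/\tau<\lambda$. For this $\kappa$, the conclusion of (6) reads $\gamma(t)\ge\lambda$.

Near $-\infty$ we have $\gamma>\kappa$. By (6), there cannot be a first time at which $\gamma=\kappa$. Thus $\gamma>\kappa$ everywhere, and (6) then gives $\gamma\ge\lambda$ everywhere. In particular, $\ell\tau\ge\lambda\tau>1$. Since $xe^{-x}$ decreases for $x\ge1$, inequality (7) yields

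$$
\lambda\tau\le N\lambda\tau e^{-\lambda\tau}<\lambda\tau,
$$

a contradiction. ∎

*Remark.* With exponential service and constant arrivals, the constant delay is the worst averaging rule of a given mean age [8]. Theorem 3.1 reverses this ranking: for safety, the constant delay is optimal.

## 4 Moving Average Delay Fluid Model

A moving average with window $\Delta$ has mean age $\Delta/2$. By Theorem 3.1, its critical window $\Delta_{MA}$ is at most $2\Lambda_N/\lambda$. For many queues this bound is almost attained.

**Theorem 4.1.** *For $N=2$,*

$$
\lambda\Delta_{MA}=\max_{x>0}\frac{2x^2}{e^x-1}\approx1.295.
$$

*There is an absolute constant $C$ such that, for all large $N$,*

$$
\boxed{\,2\log N-C\,\frac{(\log\log N)^2}{\log N}\le\lambda\Delta_{MA}\le2\log N.\,}
$$

*For any fixed averaging rule, the critical value of $\lambda\tau$ is $\log N-O(\log\log N)$ as $N\to\infty$.*

*Proof.* We treat two queues directly, and then construct a profile for large $N$.

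**Solving the case of two queues.** If $\kappa\ge(\lambda/2)\mathbb Ee^{\kappa T}$ for some $\kappa>0$, then $Y(t)=e^{-\kappa t}$ satisfies (5).

Conversely, suppose that the rule is safe, and take $Y$ and $\ell$ from the proof of Theorem 3.1. The function $-Y'/Y$ also has lower limit $\ell$, and

$$
-\frac{Y'(t)}{Y(t)}=\Bigl(\frac\lambda2+o(1)\Bigr)\,\mathbb E\,\frac{Y(t-T)}{Y(t)}\qquad(t\to\infty).
$$

Hence $\ell\ge(\lambda/2)\mathbb Ee^{\ell T}$. For uniform $T$ and $x=\kappa\Delta$, we have $\mathbb Ee^{\kappa T}=(e^x-1)/x$. This gives the stated formula.

**Constructing a profile for many queues.** Measure time in units of $1/\lambda$, so that the peak rate is $1$ and the age is $U=\lambda T$. We claim that the rule is safe if, for some $A\ge30$,

$$
U\le A,\qquad N\ge16A^2,\qquad
\mathbb EU+\frac1A+\mathbb E\log(1+A^3e^{-U})\le\log N. \tag{8}
$$

Consider the profile

$$
Y(t)=\log(1+e^{-t})+\frac1{A(1+e^{t/A})},
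$$

and put $v(t)=\mathbb EY(t-U)$, which is decreasing. We have $-Y'(t)\ge1/(1+e^t)$ for all $t$, and $-Y'(t)\ge e^{-t/A}/(4A^2)$ for $t\ge0$. We check (5) on three ranges.

For $t\le3\log A$, condition (8) gives

$$
v(t)\le\mathbb EU-t+\mathbb E\log(1+e^{t-U})+1/A\le\log N-t.
$$

Therefore $\phi(v(t))\le1/(1+e^t)\le-Y'(t)$.

For $3\log A\le t\le2A$, monotonicity of $v$ and the inequality $A>4e^2$ give

$$
\phi(v(t))\le A^{-3}\le e^{-2}/(4A^2)\le-Y'(t).
$$

For $t\ge2A$, we have $v(t)\le e^{A-t}+A^{-1}e^{1-t/A}\le2e^{-t/A}<1$. Hence

$$
\phi(v(t))\le2v(t)/N\le e^{-t/A}/(4A^2)\le-Y'(t).
$$

This proves the claim.

**Evaluating the condition.** Let $U$ be uniform on $[0,x]$, where $\log N\le x\le2\log N$, and take $A=2\log N$. The bound $\log(1+e^s)\le s^++e^{-|s|}$ gives

$$
\mathbb E\log(1+A^3e^{-U})\le\frac{\tfrac92(\log A)^2+2}{x}.
$$

So (8) holds for large $N$ at $x=2\log N-C(\log\log N)^2/\log N$, with a suitable absolute constant $C$.

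For a fixed general rule, take $A=(H/\tau)\log N$. Then (8) holds for large $N$ whenever $\lambda\tau\le\log N-3\log A-1$. The upper bounds in both cases come from Theorem 3.1. ∎

## 5 Truthful Announcement Fluid Model

A manager with old data need not simply average them. One can extrapolate, as in [10], or use a nonlinear forecast. Some restriction on the rule is necessary, because announcing the same number at every queue always synchronizes the system and tells customers nothing.

A *rule with delay $\Delta$* computes $m(t)$ from the queue lengths up to time $t-\Delta$. It may also use the clock and its own earlier announcements. We call it *truthful* if there is a finite $H\ge\Delta$ such that

$$
q\text{ is constant on }[t-H,t-\Delta]\quad\Longrightarrow\quad m(t)=q(t-\Delta).
$$

We assume no linearity, continuity or symmetry, and $H$ may be arbitrarily large. Averaging rules with $T\ge\Delta$ are truthful. So are the velocity announcements of [10], with the derivative taken from the left.

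Define

$$
\beta_N=\inf_{y>0}\frac{y}{\phi(y)}=\inf_{x>0}\Bigl(1+\frac1x\Bigr)\log(1+Nx),
$$

where the second form comes from the substitution $y=\log(1+Nx)$.

**Theorem 5.1.** *If $\lambda\Delta>\beta_N$, then no truthful rule with delay $\Delta$ is safe at peak rate $\lambda$. Each has an unsynchronized periodic solution with deterministic service and periodic on-off arrivals. If $\lambda\Delta<\beta_N$, then the rule (9) below is truthful and safe. Moreover, $\beta_2=2$, and as $N\to\infty$,*

$$
\boxed{\beta_N=\log N+\log\log N+1+o(1).}
$$

*Proof.* The negative part uses Lemma 2.2, and the positive part uses Lemma 2.1.

**Defeating every rule.** If $\lambda\Delta>\beta_N$, choose $M>0$ with $\varepsilon=\lambda\Delta\phi(M)-M>0$.

Suppose that the queues rest at $y$, and admit a burst of customers at rate $\lambda$ for a time $b\le\Delta$. Throughout the burst, truthfulness forces the rule to announce the resting queue lengths. The burst therefore moves $y$ to $y-\lambda b\phi(y)$.

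One burst of length $\Delta$ is thus a session from $M$ to $-\varepsilon$. Starting from $-M-\varepsilon$, use bursts of length $\Delta$ separated by pauses of length $H$, and stop at the moment when $y=-\varepsilon$. Each complete burst raises $y$ by at least $\lambda\Delta|\phi(-\varepsilon)|$, so this moment comes in finite time. We have the second session, and Lemma 2.2 applies.

**Defining the optimal rule.** Suppose that $\lambda\Delta<\beta_N$, and put $k=(1-\lambda\Delta/\beta_N)^{-1}$. Let $x_i=\max_jq_j-q_i$ be the true advantage of queue $i$. Set $\hat x_i=0$ before time zero, and for $t\ge0$ define

$$
\begin{aligned}
I_i(t)&=\lambda\int_{t-\Delta}^t\phi(\hat x_i(s))\,ds,\\
\hat x_i(t)&=\min\Bigl\{x_i(t-\Delta),\;k\bigl(x_i(t-\Delta)-I_i(t)\bigr)^+\Bigr\},\\
m_i(t)&=\max_jq_j(t-\Delta)-\hat x_i(t).
\end{aligned} \tag{9}
$$

In words, the rule posts the old advantage unless customers not yet visible in the data may have used up much of it. On each successive interval of length $\Delta$, (9) is a Lipschitz Volterra equation for $\hat x_i$. The model therefore has a unique solution.

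If $q$ is constant on $[t-2\Delta,t-\Delta]$, then $\hat x_i\le x_i(t-\Delta)$ on $[t-\Delta,t]$. Hence $I_i(t)\le(\lambda\Delta/\beta_N)\,x_i(t-\Delta)$, and the choice of $k$ gives $\hat x_i(t)=x_i(t-\Delta)$. So the rule is truthful with $H=2\Delta$.

**Proving that it is safe.** Since $\min_i\hat x_i=0$, inequality (2) gives $r_i\le\lambda\phi(\hat x_i)$. Let $c_*=\limsup_{t\to\infty}\max_iz_i(t)$. Take $c>c_*$ and put $y_i=c-z_i$. For large $t$, we have $y_i>x_i\ge0$, and

$$
y_i(t)\ge y_i(t-\Delta)-\int_{t-\Delta}^tr_i(s)\,ds\ge x_i(t-\Delta)-I_i(t).
$$

It follows that $\hat x_i\le ky_i$, and so $r_i\le\gamma y_i$ with $\gamma=\lambda k/\beta_N$.

Thus every $c>c_*$ is a ceiling for the profile $e^{-\gamma t}$. If $c_*>0$, Lemma 2.1 gives a single $\delta>0$ such that $c_*\le c-\delta$ for all $c>c_*$. This is impossible, so $c_*=0$ and the queues synchronize.

**Evaluating the constant.** For $N=2$, we have $\inf_{y>0}y/\tanh(y/2)=2$.

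For large $N$, put $f(x)=(1+1/x)\log(1+Nx)$. The choice $x=\log N$ gives the required upper bound. For $x\ge1$,

$$
f(x)\ge\log N+\log x+\frac{\log N}{x}\ge\log N+\log\log N+1.
$$

For $x\le1$, we have the larger bound $f(x)\ge2\log(1+N/2)$. This is immediate on $[1/2,1]$, and it holds on $(0,1/2]$ because $x^{-1}\log(1+Nx)$ decreases. ∎

*Remark.* For two queues, the best truthful rule tolerates $e$ times the delay that the plain announcement tolerates. Its limit $2/\lambda$ is still below the constant delay threshold of [11], which exceeds $\pi/\lambda$. As $N\to\infty$, the ratio $\beta_N/\Lambda_N$ tends to one, so the plain announcement is asymptotically optimal.

## 6 Constant Arrival Rate Fluid Model

The examples so far switch the arrivals on and off. We now show that the logarithmic scale does not depend on this switching.

Fix an averaging rule with $\mathbb P(T=0)=0$, and put

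$$
F(\sigma)=\sigma-2\,\mathbb E\min(T,\sigma).
$$

This function is convex, with $F(0)=0$, $F'(0+)=-1$ and $F(2\tau)\ge0$. It therefore has a unique positive zero $\sigma_0\le2\tau$. For the constant delay $\sigma_0=2\Delta$, and for the moving average $\sigma_0=\Delta$.

**Theorem 6.1.** *For such a rule and every $\eta>0$, there is $N_0$ with the following property. If $N\ge N_0$ and $\lambda\sigma_0\ge(2+\eta)\log N$, then the model with $a\equiv\lambda$ and a suitable deterministic service time has an unsynchronized periodic solution.*

*Proof.* We construct a solution in which the queues take turns receiving almost all arrivals. Rescale time so that $H=1$; then $\sigma_0\le2$. Index the queues modulo $N$.

**Reducing to a fixed point problem.** Let $p(t)$ be a probability vector with the symmetry $p_{i+1}(t+10)=p_i(t)$. Each $p_i$ has period $10N$ and integral $10$ over a period. If the service time is $S=10N-\sigma$, the resulting queue lengths are

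$$
q_i(t)=\lambda\int_{t-S}^tp_i(s)\,ds=10\lambda-\lambda\int_t^{t+\sigma}p_i(s)\,ds.
$$

It therefore suffices to find $\sigma\in(0,3]$ and a nonconstant $p$ with this symmetry such that

$$
p_i=\frac{e^{\lambda v_i}}{\sum_je^{\lambda v_j}},\qquad
v_i(t)=\mathbb E\int_{t-T}^{t-T+\sigma}p_i(s)\,ds. \tag{10}
$$

By symmetry, we need only verify (10) on $[-5,5)$.

Let $p^*$ send everyone to queue $j$ during $[10(j-1),10j)$. For small $b>0$, let $\mathcal C$ consist of the measurable probability vectors $p$ with the above symmetry such that

$$
\max_i|p_i(t)-p_i^*(t)|\le b\quad\text{for almost every }t\text{ with }b\le|t|\le5.
$$

This is a closed convex subset of $L^1([-5,5);\mathbb R^N)$. Put $J=[\sigma_0-\sqrt b,\sigma_0+\sqrt b]$. All constants below, and the required smallness of $b$, are independent of $N$ and $\lambda$.

**Estimating the announcements.** Take $(p,\sigma)\in\mathcal C\times J$ and $|t|\le5$. Put $h=v_1-v_0$, and use stars for quantities computed from $p^*$ with the same $\sigma$.

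The integrals in (10) involve only times in $[-6,8]$. There $p^*$ switches once, from queue $0$ to queue $1$ at time zero. Consequently,

$$
|v_i-v_i^*|\le5b,\qquad v_0^*+v_1^*=\sigma,\qquad v_i^*=0\quad(i\ne0,1). \tag{11}
$$

Also $h^*$ is nondecreasing and $h^*(0)=F(\sigma)$. In particular, $h(0)=F(\sigma)+O(b)=O(\sqrt b)$.

The left derivative of $F$ at $\sigma_0$ is $1-2\mathbb P(T\ge\sigma_0)$. It is positive, because $F$ is convex and negative on $(0,\sigma_0)$. This has two consequences. First, for small $b$, the value $h(0)$ is negative at the left endpoint of $J$ and positive at the right endpoint. Second, there is $\rho>0$, independent of $b$, with

$$
\alpha=\mathbb P(3\rho<T<\sigma_0-3\rho)>1/2.
$$

Write $u=p_1-p_0$ and $c_1=2\alpha-1$. For small $b$ and almost every $|t|\le\rho$,

$$
h'(t)=\mathbb E\bigl[u(t-T+\sigma)-u(t-T)\bigr]\ge\alpha(2-4b)-2(1-\alpha)\ge c_1.
$$

The same bound holds for $h^*$. For $\rho\le|t|\le5$, we use the monotonicity of $h^*$ and the bound $|h-h^*|\le10b$. For small $b$, the two ranges together give

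$$
\operatorname{sgn}(t)\,\bigl(h(t)-h(0)\bigr)\ge c_1b\qquad(b\le|t|\le5). \tag{12}
$$

**Applying Schauder's theorem.** Define $\tilde p$ on $[-5,5)$ by the logit formula in (10), with $v_1$ replaced by $v_1-h(0)$, and extend it by symmetry. Let $\tilde\sigma$ be the point of $J$ nearest to $\sigma-h(0)$.

Let $b\le|t|\le5$, and consider the queue chosen by $p^*(t)$. By (12), its modified score exceeds that of the other queue in $\{0,1\}$ by at least $c_1b$. By (11), it therefore exceeds each remaining score by at least $\sigma_0/2-O(\sqrt b)$. The probability that $\tilde p(t)$ gives to all the other queues is thus at most

$$
e^{-\lambda c_1b}+Ne^{-\lambda(\sigma_0/2-O(\sqrt b))}.
$$

Fix $b$ sufficiently small in terms of $\eta$. Since $\lambda\sigma_0\ge(2+\eta)\log N$, this expression is below $b$ for all large $N$.

So $(p,\sigma)\mapsto(\tilde p,\tilde\sigma)$ maps $\mathcal C\times J$ into itself. The map is continuous. Its image is relatively compact, because every $v_i$ is $1$-Lipschitz. By Schauder's theorem, a continuous self-map of a nonempty closed convex subset of a Banach space with relatively compact image has a fixed point.

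At a fixed point, the signs of $h(0)$ found above exclude both endpoints of $J$. Hence $\sigma$ is interior and $h(0)=0$, which gives (10). The solution is nonconstant because it lies in $\mathcal C$. ∎

Together with Theorems 3.1 and 4.1, this determines the leading terms even when only constant arrival rates are allowed. The critical constant delay is $(1+o(1))(\log N)/\lambda$, and the critical moving average window is $(2+o(1))(\log N)/\lambda$.

*Remark.* Linearization cannot detect these oscillations near their onset. With $a\equiv\lambda$, the characteristic equation of the balanced state is

$$
1+\frac\lambda N\,\mathbb E[e^{-sT}]\int_0^\infty e^{-su}\bar G(u)\,du=0.
$$

Suppose that it has a root with $\operatorname{Re}s\ge0$. Then $s\ne0$, and $\zeta=1-\mathbb Ee^{-sS}$ is nonzero with $|1-\zeta|\le1$. Therefore

$$
\frac12\le\operatorname{Re}\frac1\zeta=\frac\lambda N\operatorname{Re}\Bigl(\frac{1-\mathbb Ee^{-sT}}{s}-\frac1s\Bigr)\le\frac{\lambda\tau}N.
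$$

So for $\lambda\tau<N/2$ there is no such root, whatever the service distribution. The constant $1/2$ is the one familiar from string stability in car following [2].

## 7 Conclusion and Future Research

We have determined how far the thresholds of [11] can be extended to a guarantee that uses only the peak arrival rate. For an averaging rule, the guarantee holds exactly when a single short queue can refill without overshooting the others. With three or more queues, the exact limit for a constant delay is $(\log N)/\lambda$. No truthful rule goes beyond $\beta_N/\lambda$, which has the same leading term. Our counterexamples use deterministic service, so they do not contradict the linear thresholds for exponential service.

Several questions remain open. We have not decided the boundary case $\lambda\Delta=\beta_N$, treated averages with unbounded memory such as exponential smoothing, or studied the stability of our periodic solutions. At a constant arrival rate, we have identified the threshold only to leading order in $N$. It would also be useful to extend the overshoot criterion to unequal queues and to find its counterpart in the stochastic system.

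## References

[1] K. Abe and T. Phung-Duc. Load balancing in parallel infinite-server queues with action delay via phase representation. arXiv:2607.27976, 2026.

[2] R. E. Chandler, R. Herman and E. W. Montroll. Traffic dynamics: studies in car following. *Operations Research* 6, 1958.

[3] M. Dahlin. Interpreting stale load information. *IEEE Transactions on Parallel and Distributed Systems* 11, 2000.

[4] S. G. Eick, W. A. Massey and W. Whitt. The physics of the $M_t/G/\infty$ queue. *Operations Research* 41, 1993.

[5] I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations with Applications*. Oxford University Press, 1991.

[6] K. P. Hadeler and F. Rothe. Travelling fronts in nonlinear diffusion equations. *Journal of Mathematical Biology* 2, 1975.

[7] M. Mitzenmacher. How useful is old information? *IEEE Transactions on Parallel and Distributed Systems* 11, 2000.

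[8] S. Novitzky and J. Pender. Queues with delayed information: a probabilistic perspective. Working paper, 2020.

[9] S. Novitzky, J. Pender, R. H. Rand and E. Wesson. Nonlinear dynamics in queueing theory: determining the size of oscillations in queues with delay. *SIAM Journal on Applied Dynamical Systems* 18, 2019.

[10] S. Novitzky, J. Pender, R. H. Rand and E. Wesson. Limiting the oscillations in queues with delayed information through a novel type of delay announcement. *Queueing Systems* 95, 2020.

[11] J. Pender, R. H. Rand and E. Wesson. Managing information in queues: the impact of giving delayed information to customers. arXiv:1610.01972, 2016.

[12] J. Pender, R. H. Rand and E. Wesson. An asymptotic analysis of queues with delayed information and time varying arrival rates. arXiv:1701.05443, 2017.

[13] J. Pender, R. H. Rand and E. Wesson. A stochastic analysis of queues with customer choice and delayed information. *Mathematics of Operations Research* 45, 2020.

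[14] H. L. Smith and H. R. Thieme. Monotone semiflows in scalar non-quasi-monotone functional differential equations. *Journal of Mathematical Analysis and Applications* 150, 1990.

[15] O. J. M. Smith. Closer control of loops with dead time. *Chemical Engineering Progress* 53, 1957.

[16] Y. Tutiya and M. Kanai. Exact shock solution of a coupled system of delay differential equations: a car-following model. *Journal of the Physical Society of Japan* 76, 2007.

[17] W. Whitt. On the many-server fluid limit for a service system with routing based on delayed information. *Operations Research Letters* 49, 2021.
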